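# The Groups, Not the Model, Govern the Impact of Differential Privacy on Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how likely differential privacy is to change the fairness of a classifier, with no assumption of convexity or margin and no assumption on the data distribution. Take any class of at most $e^p$ classifiers, any $K$ possibly overlapping groups, and a fixed tolerance. We give an $\epsilon$-differentially private learner that matches the non-private empirical risk minimizer on every group, except with probability $\mathrm{polylog}(K)/(\epsilon\sqrt n)$. The model size enters only through the requirement $n\ge p\,\mathrm{polylog}(K)/\epsilon$. When $n$ also exceeds a polynomial in $p/\epsilon$, the probability is at most $(\log K)^{1/2+o(1)}/(\epsilon\sqrt n)$. We show that this is optimal up to the $o(1)$. The proof rests on a dimension-free bound on near-ties between classifiers that treat some group differently.

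## 1. Introduction

A private model can be almost as accurate as its non-private counterpart and still put its errors on different people (Bagdasaryan et al., 2019). It is important to know whether privacy forces this, or whether a better algorithm can avoid it.

Mangold, Perrot, Bellet and Tommasi (2023) bounded the change in group fairness by $\widetilde O(\sqrt p/n)$ for models with $p$ parameters. They use strong convexity to keep the private parameters close to the optimal ones. They then use confidence margins to turn close parameters into close decisions, and they leave non-convex problems open. For general classes, both steps fail. Very different classifiers can have nearly the same training error, and a private learner cannot reliably tell which one wins.

We show that the randomness of the sample can replace both assumptions. A disparity between groups is the derivative of the risk when the groups are reweighted. Sampling already reweights the groups at random, so it tends to break ties between classifiers with different disparities.

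**Contributions.** We compare a private model with the empirical risk minimizer trained on the same data.

- We prove that near-ties between classifiers with different fairness levels are rare, at a rate that does not depend on the size of the class (Theorem 3.2).
- We give a private learner that preserves the accuracy of all $K$ groups from $(p/\epsilon+1/\epsilon^2)\,\mathrm{polylog}(K)$ examples. Its excess training error is of the same order as that of the exponential mechanism (Theorem 4.2).
- We show that, for large $n$, the minimax probability that privacy changes the accuracy of some group by a small constant is $(\log K)^{1/2+o(1)}/(\epsilon\sqrt n)$ (Theorems 4.2 and 5.1).

These results are statistical: our learner enumerates the class.

**Related work.** Several papers exhibit conflicts between privacy, accuracy and fairness (Cummings et al., 2019; Sanyal et al., 2022). Others analyze specific mechanisms through group-wise losses (Tran et al., 2021; Xu and Chen, 2026). Black-box privacy wrappers (Linder et al., 2025; Afzali et al., 2026) could release the group accuracies of the non-private model. Their error would be the effect of deleting $\mathrm{poly}(K)/\epsilon$ records, which would itself need to be bounded.

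Caponnetto and Rakhlin (2006) proved that the $o(n^{-1/2})$-almost-minimizers of the empirical risk over a Donsker class have vanishing diameter. For a fixed class and distribution, this gives a qualitative form of our conclusion. Block et al. (2024) used the stability of Gaussian-perturbed minimizers for private learning with public data. Belloni et al. (2024) proved anti-concentration bounds for the difference of two Gaussian maxima. The quantitative bounds in these works grow with the complexity of the class being optimized. In ours, the complexity of the family of groups takes its place.

The closest works are Mangold et al. (2023) and Emelianov and Perrot (2024). The latter removes the dimension for output perturbation of linear classifiers, with a bound that depends on the distribution of margins. These works bound the size of the change under structural assumptions. We bound the probability of a given change without them.

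## 2. Preliminaries

The dataset $D=(z_1,\dots,z_n)$ is drawn i.i.d. from a distribution $P$ on $\mathcal Z=\mathcal X\times\mathcal S\times\mathcal Y$. We write $Pf$ and $P_nf$ for population and empirical means. Inner products and $\|\cdot\|_2$ are those of $L_2(P)$. The letters $C,c$ denote positive universal constants.

Let $\mathcal H$ be a set of at most $e^p$ classifiers, with $p\ge1$. This covers any architecture whose parameters fit in $p$ bits. Define
$$\ell_h(x,s,y)=\mathbf 1\{h(x)\ne y\},\qquad L(h)=\sum_{i=1}^n\ell_h(z_i).$$
The non-private model $h^*$ minimizes $L$, with any deterministic tie-breaking rule. The *gap* of $h$ is $g(h)=L(h)-L(h^*)$.

### 2.1 Fairness

Let $\mathcal G$ be a family of $K$ subsets of $\mathcal Z$, called groups, with $\mathcal Z\in\mathcal G$. Put $v=\log(2K+1)$ and
$$\|f\|_{\mathcal G}=\max_{E\in\mathcal G}|P(\mathbf 1_Ef)|,\qquad d(h,h')=\|\ell_h-\ell_{h'}\|_{\mathcal G}.$$
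We write $\hat d$ for the same distance under $P_n$. For a function $\varphi$ on $\mathcal Z$, we set $\hat d(h,\varphi)=\max_E|P_n(\mathbf 1_E(\ell_h-\varphi))|$.

Equalized odds, equality of opportunity, accuracy parity and binary demographic parity all have the form
$$F_k(h)=C_k^0+\sum_{k'}C_k^{k'}\,P(h(X)=Y\mid E_{k'}),\qquad \sum_{k'}|C_k^{k'}|\le2$$
(Mangold et al., 2023, Appendix A). If the sets $E_{k'}$ belong to $\mathcal G$ and have mass at least $\pi$, then
$$|F_k(h)-F_k(h')|\le 2d(h,h')/\pi. \tag{1}$$
It therefore suffices to control $d$. We also use the centered loss $f_h=\ell_h-P\ell_h$ and the distance $d_0(h,h')=\|f_h-f_{h'}\|_{\mathcal G}$. They satisfy
$$d(h,h')\le d_0(h,h')+|P\ell_h-P\ell_{h'}|. \tag{2}$$

Let $\mathcal K$ be the convex hull of the functions $\pm\mathbf 1_E$, $E\in\mathcal G$. For $t\in(0,1]$, let $\mathcal C_t$ be the set of expressions
$$\varphi=t(\pm\mathbf 1_{E_1}\pm\dots\pm\mathbf 1_{E_k}),\qquad E_i\in\mathcal G,$$
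whose length $|\varphi|=k$ is between $0$ and $4/t^2$. Then $\log|\mathcal C_t|\le4v/t^2$, and each $\varphi$ lies in $(4/t)\mathcal K$. We need a form of the weak regularity lemma (Frieze and Kannan, 1999; Trevisan et al., 2009).

**Lemma 2.1.** *Let $Q$ be a probability measure, let $|f|\le1$, and put $\mathcal E_f(\varphi)=Q(f-\varphi)^2+t^2|\varphi|/2$. If $\varphi\in\mathcal C_t$ satisfies $\mathcal E_f(\varphi)\le\min_{\mathcal C_t}\mathcal E_f+t^2/2$, then $|Q(\mathbf 1_E(f-\varphi))|\le t$ for all $E\in\mathcal G$.*

*Proof.* Comparison with the empty expression gives $|\varphi|\le2/t^2+1$, so one more term can be appended within $\mathcal C_t$. If the conclusion failed for $E$, appending $\pm t\mathbf 1_E$ would lower $\mathcal E_f$ by more than $2t^2-t^2-t^2/2=t^2/2$. This is impossible. ∎

### 2.2 Differential Privacy

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
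$$\mathbb P(\mathcal A(D)\in O)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in O)+\delta$$
for all output sets $O$ and all datasets $D,D'$ that differ in one record (Dwork and Roth, 2014). When $\delta=0$, we call it $\epsilon$-private. We assume $0<\epsilon\le1$.

Suppose that one record changes each of a family of positive weights by a factor of at most $e^\sigma$. Sampling in proportion to these weights is then $2\sigma$-private (McSherry and Talwar, 2007).

## 3. Near-Optimal Classifiers and Group Fairness

### 3.1 Accuracy Conditioned on One Event

We begin with a short result that shows the main idea. For an event $E$ of mass $\pi>0$, let $\mathrm{disp}(h)=P(\ell_h\mid E)-P\ell_h$.

**Theorem 3.1.** *Let $\tilde h\in\mathcal H$ be the output of any learner with $\mathbb E\,g(\tilde h)\le\Delta$. Then*
$$\mathbb E\,|\mathrm{disp}(\tilde h)-\mathrm{disp}(h^*)|\le\frac{3\sqrt\Delta}{(n\pi)^{1/4}}+C\sqrt{\frac p{n\pi}}.$$

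*Proof (sketch).* We tilt the objective in both directions by a multiple of $\mathrm{disp}$. Resampling one record shows that the two tilted minimizers have similar disparities. The disparity of a near-optimal model lies almost between theirs. Appendix A gives the proof. ∎

The exponential mechanism has $\Delta=O(p/\epsilon)$, so for it this bound needs $n\gg p^2/\epsilon^2$. The bound also concerns only one group. The next theorem lets us remove both limitations.

### 3.2 Near-Ties across Many Groups

Call $T\subseteq\mathcal H$ *$t$-separated* if $d_0(h,h')>2t$ for all distinct $h,h'\in T$. Define
$$M_{\beta,t}=\min\Big\{1,\ \max_T\sum_{h\in T\setminus\{h^*\}}e^{-\beta g(h)}\Big\},$$
where $T$ ranges over the $t$-separated sets that contain $h^*$. This is a soft count of the competitors that are within about $1/\beta$ errors of $h^*$ and treat some group differently.

**Theorem 3.2 (Near-ties are rare).** *Let $\beta,t\in(0,1]$. For every $P$, $\mathcal H$ and $\mathcal G$:*

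*(a) If $n\ge Cpv^3/t^{12}$, then*
$$\mathbb E M_{\beta,t}\le \frac{Cv^{5/2}}{t^{10}\beta\sqrt n}.$$

*(b) If $n\ge36(p/\beta)^6$, then*
$$\mathbb E M_{\beta,t}\le \frac{C\sqrt v}{t^{5}\beta\sqrt n}.$$

Both parts follow from the next lemma. It says that frequent ties would let us overfit the group indicators, and these can be overfit by at most $\sqrt{v/n}$.

**Lemma 3.3.** *Fix nonempty sets $\mathcal H_1,\dots,\mathcal H_m\subseteq\mathcal H$, functions $\varphi_1,\dots,\varphi_m\in B\mathcal K$, and weights $\theta_j>0$, none of which depend on $D$. Let $h_j$ be the first minimizer of $L$ in $\mathcal H_j$, in a fixed order. Let $\nu$ be the probability vector with $\nu_j\propto\theta_je^{-\beta L(h_j)}$. If $0<\beta\le\eta\le1/2$ and $n\eta^2\ge3(p+\log m)$, then*
$$\beta\,\mathbb E\sum_{i\ne j}\nu_i\nu_j\Big[\langle\varphi_i-\varphi_j,\ f_{h_i}-f_{h_j}\rangle-44B\eta\Big]\le8B\sqrt{v/n}.$$

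*Proof of Theorem 3.2 (sketch).* For (a), we split most of $\mathcal H$ into random cells of small $d_0$-diameter, chosen so that every inner product in Lemma 3.3 is bounded away from zero. For (b), we project each $f_h$ onto a multiple of $\mathcal K$ and use Gaussian weights. This gives the sharp bound for gaps of order $pn^{1/4}$. A second resampling argument transfers it to smaller gaps. Appendices B and C give the proofs. ∎

## 4. Preserving the Fairness of the Non-Private Model

### 4.1 A Private Learner

The exponential mechanism can prefer a large cluster of similar classifiers to $h^*$, even when their gap is of order $p/\epsilon$. Our learner first selects a short description $\varphi$ of how $h^*$ treats the groups. It cancels the advantage of large clusters by iterating a normalization related to normalized maximum likelihood (Shtarkov, 1987). It then selects an accurate classifier that fits $\varphi$.

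For a tolerance $r\in(0,1/2]$, set
$$\alpha=\frac r{10},\qquad q=\frac{4v}{\alpha^2},\qquad R=\Big\lceil\sqrt{\log_2q}\,\Big\rceil,\qquad J=q^{1/R},\qquad b_j=J^{R-j},$$
$$s=\frac\alpha{6RJ},\qquad\beta=2^{-R-4}\epsilon,\qquad\kappa=\frac{10}{\alpha n}.$$

**Step 1.** Let $\mu_0\equiv1$ on $\mathcal C_\alpha$. For $j=0,\dots,R-1$, define
$$Q_j(h,\varphi)=\frac{\mu_j(\varphi)\,e^{-b_{j+1}\hat d(h,\varphi)/s}}{\sum_{\varphi'}\mu_j(\varphi')\,e^{-b_{j+1}\hat d(h,\varphi')/s}},$$
$$\mu_{j+1}(\varphi)=\max_{h\in\mathcal H}\ Q_j(h,\varphi)\exp\Big(-\beta L(h)-\frac\beta\kappa\big(\hat d(h,\varphi)-2\alpha\big)_+\Big).$$
Draw $\varphi^{\rm priv}$ with probability proportional to $\mu_R$.

**Step 2.** Draw $h^{\rm priv}\in\mathcal H$ with probability proportional to $e^{-\epsilon S(h)/8}$, where
$$S(h)=L(h)+\big(\hat d(h,\varphi^{\rm priv})-4\alpha\big)_+/\kappa.$$

**Lemma 4.1.** *If $q\kappa\le\beta s$, the learner is $\epsilon$-private. Moreover, for every $D$ there is a set $T\ni h^*$, with pairwise distances $\hat d>s$, such that*
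$$\mathbb P\big(\hat d(h^*,\varphi^{\rm priv})>4\alpha\mid D\big)\le15\Big(\sum_{h\in T\setminus\{h^*\}}e^{-\beta g(h)}+e^{-\beta\alpha/\kappa}\Big).$$

The proof is in Appendix D.

### 4.2 Bounding the Impact of Privacy

Let $\Lambda=r^{-C}\exp\big(C\sqrt{\log(ev)}\big)$, for a large enough universal constant $C$. For fixed $r$, we have $\Lambda=(\log K)^{o(1)}$.

**Theorem 4.2 (Main result).** *Let $n\ge\Lambda v^3p/\epsilon$. The learner above is $\epsilon$-private. For every distribution $P$, with probability at least $1-\zeta$ over the sample and the learner,*
$$d(h^{\rm priv},h^*)\le r\qquad\text{and}\qquad \frac{g(h^{\rm priv})}n\le\frac{8(p+\log n)}{\epsilon n},$$
*where $\zeta=\Lambda v^{5/2}/(\epsilon\sqrt n)$. If also $n\ge\Lambda(p/\epsilon)^6$, the same holds with*
$$\zeta=\frac{\Lambda\sqrt v}{\epsilon\sqrt n}.$$

*Proof.* Put $t=s/7$. Since $J\le2^R$, any fixed product of powers of $1/t$, $1/\alpha$ and $\epsilon/\beta$ is at most $\Lambda$ when the constant in $\Lambda$ is large enough. The conditions on $n$ therefore imply those of Lemma 4.1 and of the relevant part of Theorem 3.2. They also imply $nt^2\ge v+p$ and $\beta nt\ge2p$. We may assume $\epsilon\sqrt n\ge\Lambda$, since otherwise $\zeta>1$.

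By Hoeffding's inequality, except with probability $e^{v+p-2nt^2}\le e^{-nt^2}$,
$$|(P_n-P)(\mathbf 1_E\ell_h)|\le t\quad\text{for all }E\in\mathcal G,\ h\in\mathcal H. \tag{3}$$
Assume (3), and take $T$ from Lemma 4.1. Two members of $T$ with gaps at most $nt$ satisfy $d(h,h')>5t$ and $|P\ell_h-P\ell_{h'}|\le3t$. By (2), these members form a $t$-separated set. The other members have total weight at most $e^{p-\beta nt}$.

So the probability that (3) fails, or that $\hat d(h^*,\varphi^{\rm priv})>4\alpha$, is at most
$$15\,\mathbb EM_{\beta,t}+15e^{-\beta nt/2}+15e^{-\beta n\alpha^2/10}+e^{-nt^2}\le15\,\mathbb EM_{\beta,t}+\frac C{t^2\beta n}.$$

When neither happens, $\min S=L(h^*)$. With conditional probability at least $1-1/n$, Step 2 then gives
$$S(h^{\rm priv})\le L(h^*)+8(p+\log n)/\epsilon.$$
This is the claimed bound on the gap. Our assumptions on $n$ give $8\kappa(p+\log n)/\epsilon\le\alpha$, so it also yields $\hat d(h^{\rm priv},\varphi^{\rm priv})\le5\alpha$. Hence $d(h^{\rm priv},h^*)\le9\alpha+2t\le r$. Theorem 3.2 gives the two values of $\zeta$. ∎

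By (1), on the event of the theorem, every fairness level built from groups of $\mathcal G$ of mass at least $\pi$ changes by at most $2r/\pi$.

**Remark 4.3 (Unknown groups).** Take $\mathcal G$ to consist of $\mathcal Z$ and the sets $\{\ell_h>\ell_{h'}\}$. Then $v\le2p+2$, and $d(h,h')$ is the supremum of $|P(\mathbf 1_E(\ell_h-\ell_{h'}))|$ over *all* events $E$. For large $n$, Theorem 4.2 thus protects all groups at once, including unrecorded ones, with $\zeta=p^{1/2+o(1)}/(\epsilon\sqrt n)$.

**Remark 4.4 (Other losses).** The upper bounds use only $0\le\ell_h\le1$. For any bounded loss, convex or not, they compare the group-wise losses of $h^{\rm priv}$ with those of the minimizer of that loss.

## 5. Tightness of the Bound

Let $X$ be uniform on $\{0,1\}^N$, with $N\ge2$, and let $Y=1$. Take the classifiers $h_j(x)=x_j$ and the groups $E_j=\{x_j=1\}$, together with $\mathcal Z$. Distinct classifiers are at distance $d=1/4$. The accuracy parity level of $E_j$ is $1/2$ under $h_j$, and $0$ under every other classifier.

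**Theorem 5.1.** *Let $n\ge\log N$ and $\delta\le c/\sqrt n$. On this instance, every $(\epsilon,\delta)$-differentially private learner, even one with outputs outside $\mathcal H$, satisfies*
$$\mathbb P\big(d(h^{\rm priv},h^*)\ge1/8\big)\ge c\min\Big\{1,\frac{\sqrt{\log N}}{\epsilon\sqrt n}\Big\}.$$

*Proof (sketch).* The model $h^*$ overfits by about $\sqrt{\log N/n}$. A private learner that misses $h^*$ with probability $\zeta$ overfits by at most $2\epsilon\zeta+\delta$. This follows the spirit of lower bounds for private selection (Steinke and Ullman, 2017). Appendix E gives the proof. ∎

Here $K=N+1$ and $|\mathcal H|=N$. For fixed $r<1/8$, the second rate of Theorem 4.2 and the rate of Remark 4.3 are therefore optimal up to their subpolynomial factors.

## 6. Conclusion

Given enough data to learn privately, privacy need not change how a classifier treats any of a large family of groups. The unavoidable risk of such a change is set by the number of groups.

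Our guarantee is relative to a global empirical risk minimizer, which may itself be unfair. We have not optimized the dependence on $r$. It remains open whether the sharp rate already holds for $n$ linear in $p$, and whether it can be reached with few calls to an optimization oracle.

## Appendix

The proofs use Stein's exchangeable pairs, in the replace-one form familiar from stability theory (Bousquet and Elisseeff, 2002). Let $D'$ be $D$ with $z_1$ replaced by an independent copy $z'$. A prime on a data-dependent quantity means that it is computed on $D'$. Put
$$A(h)=L(h)-L'(h)=\ell_h(z_1)-\ell_h(z')\in[-1,1].$$

Auxiliary optimizers break ties in a fixed order, so they are symmetric functions of the records. Let $V$ be the minimum, over a fixed set, of $L$ plus a fixed penalty, and let $h_V$ attain it. Evaluating each objective at the other's minimizer gives
$$A(h_V)\le V-V'\le A(h_V'). \tag{4}$$

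### A. Proof of Theorem 3.1

Let $w=\mathbf 1_E/\pi$, so that $\mathrm{disp}(h)=P(w\ell_h)-P\ell_h\in[-1,1]$. For $\lambda>0$, let $h_\pm$ minimize $L\mp\lambda\,\mathrm{disp}$, with minimum values $V_\pm$. Every $h$ satisfies
$$\mathrm{disp}(h_-)-g(h)/\lambda\le\mathrm{disp}(h)\le\mathrm{disp}(h_+)+g(h)/\lambda. \tag{5}$$

Put $W=V_+-V_-$, so that $|W|\le2\lambda$. By symmetry, and because $W'$ is independent of $z_1$,
$$\mathbb E[(W-W')w(z_1)]=\mathbb E[W(P_nw-1)]\le2\lambda/\sqrt{n\pi}.$$
By (4), $W-W'\ge A(h_+)-A(h_-')$. So the left side is at least
$$\mathbb E\big[P_n(w\ell_{h_+})-P_nw\,P\ell_{h_+}\big]-\mathbb E\big[P(w\ell_{h_-})-P_n\ell_{h_-}\big].$$
This is at least $\mathbb E[\mathrm{disp}(h_+)-\mathrm{disp}(h_-)]-3\,\mathbb EU$, where $U$ is the largest value of $|(P_n-P)f|$ over the functions $w$, $\ell_h$ and $w\ell_h$. Symmetrization, Massart's finite class bound and $Pw^2=1/\pi$ give $\mathbb EU\le C\sqrt{p/(n\pi)}$.

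Applying (5) to $\tilde h$ and to $h^*$ bounds the quantity in the theorem by
$$\Delta/\lambda+2\lambda/\sqrt{n\pi}+3\,\mathbb EU.$$
Optimizing over $\lambda$ finishes the proof. ∎

### B. Proof of Lemma 3.3

Let $I=\mathbb E\sum_j\nu_j(P-P_n)\varphi_j$. Since $\varphi_j\in B\mathcal K$, the sub-Gaussian maximal inequality gives
$$I\le B\,\mathbb E\max_{E\in\mathcal G}|(P-P_n)\mathbf 1_E|\le B\sqrt{v/n}.$$
We now bound $I$ from below. Put $w_{ij}=(\varphi_i-\varphi_j)_+\in[0,2B]$. By symmetry, and since $\nu$ and $\nu'$ each sum to one,
$$I=\mathbb E\sum_j(\nu_j'-\nu_j)\varphi_j(z_1)=\mathbb E\sum_{i\ne j}(\nu_i'\nu_j-\nu_i\nu_j')\,w_{ij}(z_1).$$

**One pair.** Let $V_j=L(h_j)$. By the mean value theorem,
$$\nu_i'\nu_j-\nu_i\nu_j'=u\beta\big[(V_i-V_i')-(V_j-V_j')\big]$$
for some $u$ between $\nu_i'\nu_j$ and $\nu_i\nu_j'$. Every ratio $\nu_k'/\nu_k$ lies in $[e^{-2\beta},e^{2\beta}]$. So $u$ is within a factor $e^{2\beta}\le1+4\beta$ of both $\nu_i\nu_j$ and $\nu_i'\nu_j'$. With (4), this gives
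$$\nu_i'\nu_j-\nu_i\nu_j'\ge\beta\nu_i\nu_j\big(A(h_i)-4\beta\big)-\beta\nu_i'\nu_j'\big(A(h_j')+4\beta\big).$$

Write $w=w_{ij}$. The record $z'$ is independent of $D$, and $z_1$ is independent of $D'$. Averaging over the position of the remaining record yields
$$\mathbb E[\nu_i\nu_jA(h_i)w(z_1)]=\mathbb E\,\nu_i\nu_j\big[P_n(w\ell_{h_i})-P_nw\,P\ell_{h_i}\big],$$
$$\mathbb E[\nu_i'\nu_j'A(h_j')w(z_1)]=\mathbb E\,\nu_i\nu_j\big[P(w\ell_{h_j})-Pw\,P_n\ell_{h_j}\big].$$
Let $U$ be the largest value of $|(P_n-P)f|$ over all the functions $\ell_h$, $w_{ij}/(2B)$ and $w_{ij}\ell_h/(2B)$. The pair $(i,j)$ then contributes to $I$ at least
$$\beta\,\mathbb E\,\nu_i\nu_j\big[\langle w_{ij},f_{h_i}-f_{h_j}\rangle-6BU-16B\beta\big].$$

**Summing over pairs.** Combine $(i,j)$ with $(j,i)$, using $w_{ij}-w_{ji}=\varphi_i-\varphi_j$. Since $U\le\eta+\mathbf 1\{U>\eta\}$ and $\beta\le\eta$,
$$2I\ge\beta\,\mathbb E\sum_{i\ne j}\nu_i\nu_j\big[\langle\varphi_i-\varphi_j,f_{h_i}-f_{h_j}\rangle-44B\eta\big]-12B\eta\,\mathbb P(U>\eta).$$
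Hoeffding's inequality gives $\mathbb P(U>\eta)\le6m^2e^{p-2n\eta^2}\le e^{-n\eta^2}$. Finally, $12B\eta e^{-n\eta^2}\le6B/\sqrt n$ and $v\ge1$. ∎

### C. Proof of Theorem 3.2

#### Part (a)

**Random cells.** We use exponential shifts, as in Miller et al. (2013). Put
$$q_t=4v/t^2,\qquad \tau=t^2/(4q_t),\qquad \gamma=\tau/20.$$
Independently of $D$, draw independent exponential variables $\xi_\varphi$ of mean $\tau$, one for each $\varphi\in\mathcal C_t$.

Assign each $h$ to the $\varphi$ that minimizes $\mathcal E_{f_h}(\varphi)-\xi_\varphi$, where $\mathcal E$ is defined in Lemma 2.1 with $Q=P$. Say that $h$ is *kept* if this minimum beats every other value by at least $\gamma$, and if $\max_\varphi\xi_\varphi\le t^2/2$. A *cell* is a nonempty set consisting of all kept classifiers assigned to one $\varphi$. The cells have three properties.

1. *Each $h$ is kept with probability at least $0.9$.* For every real $a$, we have $\mathbb P(\xi_\varphi>a+\gamma)\ge e^{-\gamma/\tau}\,\mathbb P(\xi_\varphi>a)$. Condition on the other shifts and sum over $\varphi$. The first requirement then holds with probability at least $e^{-1/20}$. The second fails with probability at most $e^{q_t-2q_t}\le e^{-4}$.

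2. *Each cell has $d_0$-diameter at most $2t$.* If $h$ is kept and assigned to $\varphi$, Lemma 2.1 gives $\|f_h-\varphi\|_{\mathcal G}\le t$.

3. *If $h_1,h_2$ lie in distinct cells, labeled $\varphi_1,\varphi_2$, then $\langle\varphi_1-\varphi_2,f_{h_1}-f_{h_2}\rangle\ge\gamma$.* Add the inequality saying that $\varphi_1$ beats $\varphi_2$ for $h_1$ to the one saying that $\varphi_2$ beats $\varphi_1$ for $h_2$. The shifts and lengths cancel.

**Applying Lemma 3.3.** Take $B=4/t$ and $\eta=\gamma/(88B)$, which is a constant multiple of $t^5/v$. Use unit weights and the inverse temperature $\beta_0=\min(\beta,\eta)\ge\beta\eta$. The assumption on $n$ gives $n\eta^2\ge3(p+q_t)$. By property 3, for every value of the shifts,
$$\mathbb E_D\sum_{i\ne j}\nu_i\nu_j\le\frac{16B}{\beta_0\gamma}\sqrt{\frac vn}\le\frac{Cv^{5/2}}{t^{10}\beta\sqrt n}. \tag{6}$$
The sum is taken to be zero if there are no cells.

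Fix $D$, and let $T$ attain the maximum in the definition of $M_{\beta_0,t}$. Let $\Sigma=\sum_{h\in T\setminus\{h^*\}}e^{-\beta_0g(h)}$. Let $\Sigma_\xi$ be the same sum restricted to kept classifiers, or zero if $h^*$ is not kept.

Property 1 gives $\mathbb E_\xi\Sigma_\xi\ge0.8\,\Sigma$. Since $0\le\Sigma_\xi\le\Sigma$, concavity gives $\mathbb E_\xi\min(1,\Sigma_\xi)\ge0.8\,M_{\beta_0,t}$. By property 2, the kept members of $T$ lie in distinct cells. If $h^*$ is kept, it follows that $\max_j\nu_j\le1/(1+\Sigma_\xi)$. So in all cases
$$\sum_{i\ne j}\nu_i\nu_j\ge\frac{\Sigma_\xi}{1+\Sigma_\xi}\ge\frac12\min(1,\Sigma_\xi).$$
Together with (6) and $M_{\beta,t}\le M_{\beta_0,t}$, this proves (a). ∎

#### Part (b)

Define
$$\Gamma=\min\big\{\max(g(h_1),g(h_2)):\ d_0(h_1,h_2)>2t\big\}.$$
If there is no such pair, then $M_{\beta,t}=0$ and we are done. Put $\eta=n^{-1/4}$ and $\Delta_0=p/\eta\ge2$.

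**Large gaps.** Let $\psi_h\in t^{-1}\mathcal K$ be the $L_2(P)$ projection of $f_h$ onto $t^{-1}\mathcal K$. Its optimality condition is $\langle f_h-\psi_h,\varphi-\psi_h\rangle\le0$ for all $\varphi\in t^{-1}\mathcal K$. This has two consequences:
$$\langle\psi_{h_1}-\psi_{h_2},f_{h_1}-f_{h_2}\rangle\ge\|\psi_{h_1}-\psi_{h_2}\|_2^2,$$
$$\|f_h-\psi_h\|_{\mathcal G}\le t\langle f_h-\psi_h,\psi_h\rangle\le t\|f_h\|_2^2/4\le t/4.$$
Since $\|\cdot\|_{\mathcal G}\le\|\cdot\|_2$, the second shows that $d_0(h_1,h_2)>2t$ implies $\|\psi_{h_1}-\psi_{h_2}\|_2\ge t$.

Apply Lemma 3.3 to singleton cells, with the functions $\psi_h$ and inverse temperature $\eta$. Its conditions hold because $\sqrt n\ge6p$. For any weights $\theta$,
$$\eta\,\mathbb E\sum_{h_1,h_2}\nu_{h_1}\nu_{h_2}\|\psi_{h_1}-\psi_{h_2}\|_2^2\le\frac{52}t\sqrt{\frac vn}. \tag{7}$$

Let $\xi$ be a standard Gaussian vector in the span of the $\psi_h$, independent of $D$. For $\lambda>0$, define the convex function
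$$\Phi(\xi)=\frac1\eta\log\sum_h\exp\big(\eta\lambda\langle\xi,\psi_h\rangle-\eta g(h)\big).$$
Convexity and Gaussian integration by parts give
$$0\le\mathbb E_\xi\Phi(\xi)-\Phi(0)\le\mathbb E_\xi\langle\xi,\nabla\Phi(\xi)\rangle=\frac{\eta\lambda^2}2\,\mathbb E_\xi\sum_{h_1,h_2}\nu_{h_1}\nu_{h_2}\|\psi_{h_1}-\psi_{h_2}\|_2^2,$$
where $\nu$ has the weights $\theta_h=e^{\eta\lambda\langle\xi,\psi_h\rangle}$. Apply (7) for each fixed $\xi$. The expectation over $D$ of the right side is then at most $26\lambda^2t^{-1}\sqrt{v/n}$.

Let $\Delta\ge\Delta_0$ and $\lambda=8\Delta/t$. We always have $\Phi(0)\le p/\eta\le\Delta$. If $\Gamma\le\Delta$, keeping only the pair that attains $\Gamma$ gives
$$\mathbb E_\xi\Phi(\xi)\ge\lambda t/\sqrt{2\pi}-\Delta\ge2\Delta.$$
Markov's inequality now yields
$$\mathbb P(\Gamma\le\Delta)\le\frac{C\Delta}{t^3}\sqrt{\frac vn}\qquad\text{for all }\Delta\ge\Delta_0.$$
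For $\omega=e^{-\Gamma/\Delta_0}$, it follows that
$$\mathbb E\,\omega=\int_0^\infty e^{-x}\,\mathbb P(\Gamma\le x\Delta_0)\,dx\le\frac{C\Delta_0}{t^3}\sqrt{\frac vn}. \tag{8}$$

**Small gaps.** Let $\Psi=\max_T\log\sum_{h\in T}e^{-\beta L(h)}$, where $T$ ranges over all nonempty $t$-separated sets. This family of sets does not depend on $D$.

Replacing one record changes $\Psi$ by at most $\beta$ and $\Gamma$ by at most $2$. So $|\omega-\omega'|\le4\omega/\Delta_0$. By exchangeability,
$$\mathbb E[\omega(\Psi'-\Psi)]=\tfrac12\,\mathbb E[(\omega-\omega')(\Psi'-\Psi)]\le2\beta\,\mathbb E\,\omega/\Delta_0. \tag{9}$$

Now let $\nu_h\propto e^{-\beta L(h)}$ be the distribution on the set that attains $\Psi$. Using this same set for $D'$,
$$\Psi'-\Psi\ge\log\sum_h\nu_he^{\beta A(h)}\ge\beta\sum_h\nu_hA(h)+\frac{\beta^2}{2e^2}\operatorname{Var}_\nu(A).$$
The last step is Taylor's formula. Tilting $\nu$ by $e^{xA}$, with $0\le x\le1$, gives a density of at least $e^{-2}$ with respect to $\nu$. So the tilted variance is at least $e^{-2}\operatorname{Var}_\nu(A)$.

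The set attaining $\Psi$ has $\sum_he^{-\beta g(h)}\ge1+M_{\beta,t}$, so $\max_h\nu_h\le1/(1+M_{\beta,t})$. By separation,
$$\mathbb E_{z'}\operatorname{Var}_\nu(A)\ge\frac12\sum_{h_1,h_2}\nu_{h_1}\nu_{h_2}\|f_{h_1}-f_{h_2}\|_2^2\ge2t^2\big(1-\max_h\nu_h\big)\ge t^2M_{\beta,t}.$$

Let $U=\max_h|(P_n-P)\ell_h|$. By symmetry,
$$\mathbb E\Big[\omega\sum_h\nu_hA(h)\Big]\ge-\mathbb E[\omega U]\ge-\frac{\mathbb E\,\omega}{\Delta_0}-\mathbb P(U>1/\Delta_0).$$
Since $p\le n^{1/6}$, the last probability is at most $2e^{p-2\sqrt n/p^2}\le2e^{-n^{1/6}}\le C/\sqrt n$. Combining these bounds with (8) and (9) gives
$$\mathbb E[\omega M_{\beta,t}]\le\frac C{\beta t^2}\Big(\frac{\mathbb E\,\omega}{\Delta_0}+\frac1{\sqrt n}\Big)\le\frac{C\sqrt v}{t^5\beta\sqrt n}.$$

**Removing the weight.** If $\Gamma\le\Delta_0$, then $\omega\ge1/e$. Otherwise, every $h$ with $d_0(h,h^*)>2t$ has gap above $\Delta_0$. Since $\beta\ge n^{-1/6}$, we then have
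$$M_{\beta,t}\le e^{p-\beta\Delta_0}\le e^{1-n^{1/12}}\le C/\sqrt n.$$
This proves (b). ∎

### D. Proof of Lemma 4.1

**Privacy.** For $\varphi\in\mathcal C_\alpha$ we have $|\ell_h-\varphi|\le5/\alpha$. So one record changes $\hat d(h,\varphi)$ by at most $\kappa$.

Let $\sigma_j$ be the largest change in $\log\mu_j(\varphi)$ between neighboring datasets. Then $\sigma_0=0$ and
$$\sigma_{j+1}\le2(\sigma_j+q\kappa/s)+2\beta\le2\sigma_j+4\beta.$$
So $\sigma_R\le2^{R+2}\beta=\epsilon/4$, and Step 1 is $\epsilon/2$-private. Given $\varphi^{\rm priv}$, one record changes $S$ by at most $2$, so Step 2 is $\epsilon/2$-private. Composition proves the claim.

**Total mass.** Replacing $L$ by $g$ in Step 1 only rescales each $\mu_j$, so we make this replacement.

Scan $\mathcal H$ in order of increasing gap, starting with $h^*$. Add a classifier to $T$ if its distance $\hat d$ to every earlier member exceeds $s$. Each $h$ then has a representative $\bar h\in T$ with $\hat d(h,\bar h)\le s$ and $g(\bar h)\le g(h)$. The triangle inequality, applied to the numerator and denominator of $Q_j$, gives
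$$e^{-\beta g(h)}Q_j(h,\varphi)\le e^{2b_{j+1}}e^{-\beta g(\bar h)}Q_j(\bar h,\varphi). \tag{10}$$

Let $\Sigma=\sum_{h\in T\setminus\{h^*\}}e^{-\beta g(h)}$. The claim is trivial if $\Sigma>1$, so assume $\Sigma\le1$. By (10), the total mass of $\mu_{j+1}$ is at most $e^{2b_{j+1}}(1+\Sigma)\le e^{3b_{j+1}}$. The total mass of $\mu_0$ is at most $e^q=e^{b_0}$.

**Mass near $h^*$.** Let $B_j=\{\varphi:\hat d(h^*,\varphi)\le\alpha+6jJs\}$. We show by induction that $\mu_j(B_j)\ge1/2$.

For $j=0$, this follows from Lemma 2.1 with $Q=P_n$ and $f=\ell_{h^*}$. If it holds for $j$, then
$$\sum_{\varphi\notin B_{j+1}}Q_j(h^*,\varphi)\le2e^{3b_j}e^{-6Jb_{j+1}}=2e^{-3b_j}\le\tfrac12.$$
The radius of $B_{j+1}$ is at most $2\alpha$, so $\mu_{j+1}\ge Q_j(h^*,\cdot)$ on $B_{j+1}$. This completes the induction.

**Mass far from $h^*$.** Suppose $\hat d(h^*,\varphi)>4\alpha$, and let $h$ attain the maximum defining $\mu_R(\varphi)$. If $\bar h=h^*$, then $\hat d(h,\varphi)>3\alpha$, so the cutoff term contributes a factor of at most $e^{-\beta\alpha/\kappa}$. Otherwise, $\bar h\in T\setminus\{h^*\}$.

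By (10) with $b_R=1$, the total mass of all such $\varphi$ is at most $e^2(e^{-\beta\alpha/\kappa}+\Sigma)$. The total mass of $\mu_R$ is at least $1/2$, and $2e^2<15$. ∎

### E. Proof of Theorem 5.1

Let $h^*=h_{j^*}$, and let $h_I$ be a member of $\mathcal H$ nearest to $h^{\rm priv}$ in $d$. The index $I$ is private by post-processing, and $d(h^{\rm priv},h^*)<1/8$ implies $I=j^*$. It suffices to bound $\zeta=\mathbb P(I\ne j^*)$ from below. Put $X_j=(P-P_n)\ell_{h_j}$ and $u=\sqrt{\log N/n}$.

**Agreement forces overfitting.** The $X_j$ are independent centered binomial means, and $X_{j^*}=\max_jX_j$. Sub-Gaussian tails give $\mathbb E\max_jX_j^2\le C_1u^2$.

The standard binomial estimate $\mathbb P(X_j\ge x)\ge ce^{-Cnx^2}$ holds for $0\le x\le1/4$. Take $x$ to be a small constant multiple of $u$, so that $\mathbb P(X_j\ge x)\ge c/N$. Then
$$\mathbb E\max_jX_j=\mathbb E\Big(\max_{j\ge2}X_j-X_1\Big)_+\ge x\,\mathbb P(X_1\le0)\,\mathbb P\Big(\max_{j\ge2}X_j\ge x\Big)\ge c_1u.$$
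By the Cauchy–Schwarz inequality,
$$\mathbb EX_I\ge\big(c_1-2\sqrt{C_1\zeta}\big)u.$$

**Privacy limits overfitting.** Let $\mu$ be the law of $I$ given $D$, and let $\mu^{(i)}$ be its law after $z_i$ is resampled. Then
$$\mathbb EX_I=\frac1n\sum_i\mathbb E\sum_j\big(\mu^{(i)}_j-\mu_j\big)\ell_{h_j}(z_i)\le\frac1n\sum_i\mathbb E\max_O|\mu^{(i)}(O)-\mu(O)|.$$
By taking complements, we may restrict the maximum to sets $O$ that do not contain $j^*(D)$. For such a set, privacy gives
$$|\mu^{(i)}(O)-\mu(O)|\le(e^\epsilon-1)\mu(O)+\delta\le2\epsilon(1-\mu_{j^*})+\delta.$$

Combining the two bounds yields
$$2\epsilon\zeta+\delta\ge\big(c_1-2\sqrt{C_1\zeta}\big)u.$$
If the constant in $\delta\le c/\sqrt n$ is small enough, then $\delta\le c_1u/4$. So either $\zeta\ge c_1^2/(16C_1)$ or $\zeta\ge c_1u/(8\epsilon)$. ∎
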